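# TWO STEPS BACK: A RANDOM WALK SIMPLIFIES THE PROOF THAT TRANSFORMERS CAN UPDATE STACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Softmax attention never selects a single token, yet a softmax Transformer can carry out a discrete computation without error. Anonymous (2027) proves this for a three-stage network that updates a stack written in its context, by passing error bounds from each stage to the next. We give a simpler proof for the same network under a weaker hypothesis. The first two stages compute expectations over a two-step random walk, so one event controls all of their outputs. Each decoder unit is a conjunction of at most three tests and is exactly zero when one of them fails. A fixed accuracy of $1/8$ therefore suffices throughout. A separate refinement of the argument shows that, on legal traces, attention sharpness $4$ is enough at every context length.

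## 1 INTRODUCTION

Hand-built Transformers show which algorithms attention can express (Weiss et al., 2021; Lindner et al., 2023). They are usually designed with exact pointers in mind, while softmax gives some weight to every visible token. A correctness proof must explain why this stray weight never changes a decision.

The stack-update network of Anonymous (2027), which we call the *source paper*, is a clean instance of this problem. One head reads a pointer produced by another, and the result becomes the address of a third. The source paper's proof follows the error through these stages and then through the decoder. It compares the resulting logits with those of an ideal network and finishes by induction over the output.

We show that most of this accounting is unnecessary. Our results are as follows:

- **One event controls both pointer stages.** Their outputs are averages over a walk that steps back to an action and then to an opening bracket. It suffices to bound the probability that this walk goes astray.
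- **Decisions need no logit error bound.** Once the decoder's inputs are accurate to $1/8$, every unit that should be inactive is exactly zero. This proves the source paper's proposition from one weaker inequality.
- **Sharpness need not grow with the context.** On legal traces, a finer estimate for the same walk removes the dependence on length.

The first two points make up the simplified proof, which is given in full in Appendices A.1 and A.2. The third is an addition that this proof does not use. Neither argument relies on a cited result.

## 2 SPECIFYING THE UPDATE AND THE NETWORK

### 2.1 Prompts and answers

Let $\Gamma$ be a finite stack alphabet. A *prompt* consists of a token string $H$, a bracketed snapshot of the current stack, and an action. Its *answer* is the next snapshot:

$$
\begin{aligned}
H\ \texttt{[}\,x_1\cdots x_d\,\texttt{]}\ \mathsf{PUSH}\ y&\ \longmapsto\ \texttt{[}\,x_1\cdots x_d\,y\,\texttt{]},\\
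H\ \texttt{[}\,x_1\cdots x_d\,\texttt{]}\ \mathsf{POP}&\ \longmapsto\ \texttt{[}\,x_1\cdots x_{d-1}\,\texttt{]}.
\end{aligned}\tag{1}
$$

For POP with $d=0$, the answer is $\texttt{[}\,\texttt{]}$. A prompt is *legal* if it begins with $\mathsf{BOS}\ \texttt{[}\,\texttt{]}$ and then alternates actions with the snapshots they produce. The source paper also caps the stack depth, which we will not need.

Write $w_k$ for the token at position $k$. The current snapshot opens at position $s$, and the final action token is at $a=s+d+2$. Let $u$ and $v$ be the indicators that this action is PUSH and POP, respectively. Output token number $t=0,1,\dots$ is predicted at the query position $q=a+u+t$, and its *copy position* is $j=s+t$. Decoding is greedy and stops after a closing bracket.

### 2.2 The three-stage network

We restate the network from Appendices A.1 and A.2 of the source paper. Positions are consecutive integers in $[0,N]$. Put $n=N+1$, and let $\beta>0$ be the sharpness. Each head returns the softmax-weighted average of its values over the *visible* keys $k$, meaning those at or before its query. Heads write to separate residual coordinates, so token and position features are unchanged.

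- **Stage $A_1$** has score $\beta\,(n\,\mathbf 1\{w_k=\texttt{[}\,\}+k)$ and value $k$. Call its output at position $p$ the pointer $m_p$.
- **Stage $A_2$** has score $\beta\,(n\,\mathbf 1\{w_k\in\{\mathsf{PUSH},\mathsf{POP}\}\}+k)$. Its values are $k$, $m_k$, $\mathbf 1\{w_k=\mathsf{PUSH}\}$ and $\mathbf 1\{w_k=\mathsf{POP}\}$. Call its outputs at $q$ respectively $\hat a,\hat s,\hat u,\hat v$, and put $\hat t=q-\hat a-\hat u$ and $\hat\jmath=\hat s+\hat t$.
- **Stage $A_3$** has three heads, with addresses $\xi=\hat\jmath$, $\hat\jmath+1$ and $\hat a+1$. Each has score $\beta(2\xi k-k^2)$, and its value is the one-hot vector of $w_k$. Call the outputs $c$, $\ell$ and $r$.

The decoder assigns each $x\in\Gamma$ the logit

$$
z_x=\mathrm{ReLU}(c_x+\hat u-1.5)+\mathrm{ReLU}(c_x+\hat v-\ell_{\texttt{]}}-1.5)+\mathrm{ReLU}(c_{\texttt{]}}+\hat u+r_x-2.5).\tag{2}
$$

The brackets have logits $z_{\texttt{[}}=\mathrm{ReLU}(0.5-\hat t\,)$ and $z_{\texttt{]}}=0.1$, and all remaining tokens have logit $0$. The source paper displays Equation 2 for a one-letter alphabet; a larger alphabet has one copy per letter.

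**Proposition 1 (Exact updates from one inequality).** *Suppose that*

$$(N+1)^2e^{-\beta}\le \tfrac1{16}.\tag{3}$$

*Then, in real arithmetic, greedy decoding maps every prompt to its answer, provided the positions fed to the network lie in $[0,N]$. The history $H$ may be arbitrary.*

This contains Proposition 1 of the source paper. That result draws the same conclusion for legal prompts from the conditions

$$
\rho=ne^{-\beta}<\tfrac12,\qquad \delta=(3N+1)\rho<\tfrac12,\qquad \max\{n\rho,\ 5ne^{-\beta(1-2\delta)}+3\rho\}<0.05,
$$

and $n\rho<0.05$ alone implies Equation 3. Appending the answer and another action gives a new prompt, so repeated updates are covered as well.

The proof samples a key from $A_2$ and then, standing at that key, samples a key from $A_1$. This walk almost always visits $a$ and then $s$, which makes the addresses, and hence the retrieved tokens, accurate to $1/8$. An active decoder unit is then at least $1/2-3/8$ and beats the closing logit, while every other unit vanishes (Appendix A).

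## 3 REMOVING THE ERROR ACCOUNTING

### 3.1 A fixed accuracy replaces the chain of bounds

Both proofs use the elementary bound on softmax leakage and the gap at the peak of a parabola. Table 1 lists the further steps of the earlier proof and what becomes of them.

Table 1: **Steps removed from the proof.** The middle column refers to Appendix A.3 of the source paper.

| Step | Earlier proof | Present proof |
|---|---|---|
| Pointers | Bound the error of $A_1$, including where no bracket is visible; carry it through $A_2$; add the errors to obtain $\delta$ | Bound the probability of one event |
| Retrieval | Derive a token error $\tau$ as a function of $\delta$ | Accuracy $1/8$ in, accuracy $1/8$ out |
| Decoder | Sum Lipschitz errors over the branches; compare with the margin of an ideal network | A failed test makes its unit zero |
| Generation | Induct on a correct output prefix | Treat each query alone, since no action token is ever generated |

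The earlier proof also estimates how close the logits are to their ideal values. That estimate is not part of the proposition, and much of our saving comes from not computing it.

### 3.2 Legal histories need only constant sharpness

The proof of Proposition 1 charges the largest possible error to every walk that goes astray. In a legal trace, nearby snapshots have similar depths, so a walk that causes a large error is exponentially unlikely.

**Proposition 2 (Length-independent sharpness).** *For legal prompts, the conclusion of Proposition 1 holds for every $N$ whenever $\beta\ge4$.*

At $N=8192$, the source paper's conditions require $\beta>21$. The proof of Proposition 2 rederives the two $1/8$ estimates and keeps the rest of the argument (Appendix A.3).

## 4 DISCUSSION AND CONCLUSION

The stack-update network is exact because its pointers average over a walk that rarely errs and its decoder tolerates a constant error in every input. These two facts give the source paper's proposition at full strength. Like that proposition, our results concern real arithmetic. Even at constant sharpness, the marker bonus and the position features grow with $N$. We do not claim that the constants are optimal, and we do not address whether training finds this network.

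## AI USE STATEMENT

An AI system developed the proofs and wrote this paper.

## REPRODUCIBILITY STATEMENT

Section 2 and Appendix A contain everything needed to check the results by hand. No experiment or machine verification was used.

## A DECODER TESTS AND PROOFS

### A.1 The decoder as a list of tests

Every decoder unit has the form $\mathrm{ReLU}(\tfrac12-\text{sum of its terms})$, with the terms listed in Table 2. We pair each term with a test, and say that a unit *passes* if all of its tests hold.

Table 2: **The decoder units.** The last three rows occur once for each $x\in\Gamma$.

| Unit | Token | Terms | Corresponding tests |
|---|---|---|---|
| open | $\texttt{[}$ | $\hat t$ | $t=0$ |
| push-copy | $x$ | $1-\hat u,\quad 1-c_x$ | $u=1,\quad w_j=x$ |
| pop-copy | $x$ | $1-\hat v,\quad 1-c_x,\quad \ell_{\texttt{]}}$ | $v=1,\quad w_j=x,\quad w_{j+1}\ne\texttt{]}$ |
| append | $x$ | $1-\hat u,\quad 1-c_{\texttt{]}},\quad 1-r_x$ | $u=1,\quad w_j=\texttt{]},\quad w_{a+1}=x$ |

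As $t$ runs through the answer, $j=s+t$ scans the prompt from the current opening bracket.

- On PUSH $y$, it reads $\texttt{[},x_1,\dots,x_d,\texttt{]},\mathsf{PUSH}$. The passing units are open, push-copy for $x_1,\dots,x_d$, append for $y$, and finally none.
- On POP with $d\ge1$, it reads $\texttt{[},x_1,\dots,x_d$. The passing units are open, pop-copy for $x_1,\dots,x_{d-1}$, and finally none.
- On POP with $d=0$, it reads $\texttt{[},\texttt{]}$. The passing units are open and then none.

So no unit passes when the required token is $\texttt{]}$. At every other step exactly one unit passes, and it belongs to the required token.

### A.2 Proof of Proposition 1

Fix a step $t$ of the answer, with query $q$. Action tokens have logit $0<z_{\texttt{]}}$ and are never generated, so $a$ is the latest action visible from $q$. We need nothing else about the earlier output.

If one key outscores all others by at least $\gamma$, each of the others has softmax weight at most $e^{-\gamma}$. Together they have weight at most $ne^{-\gamma}$.

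**The walk.** Draw a position $K$ from the weights of $A_2$ at $q$. Then draw $L$ from the weights of $A_1$ at $K$, so that $m_K=\mathbb E[L\mid K]$. Let $U$ and $V$ indicate that $w_K$ is PUSH and POP. By the definition of the network,

$$
(\hat a,\ \hat u,\ \hat v,\ \hat t,\ \hat\jmath\,)=\mathbb E\,\big(K,\ U,\ V,\ q-K-U,\ q-(K-L)-U\big).\tag{4}
$$

Positions differ by at most $n-1$, so in either head the latest key carrying the bonus $n$ leads by at least $\beta$. Hence $K=a$ and then $L=s$, except with probability at most $2ne^{-\beta}\le 1/(8n)$. When $(K,L)=(a,s)$, the random vector in Equation 4 equals $(a,u,v,t,j)$. Since $0\le L\le K\le N$, each of its coordinates is confined to an interval of length $n$. Therefore $\hat a,\hat u,\hat v,\hat t,\hat\jmath$ are within $1/8$ of $a,u,v,t,j$.

**The lookup.** Up to a term independent of $k$, the score in $A_3$ is $-\beta(k-\xi)^2$. An address within $1/8$ of a visible position is at least $7/8$ from every other position. That position thus leads by at least $(49-1)\beta/64=3\beta/4$, and the others have total weight at most

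$$ne^{-3\beta/4}\le(n^2e^{-\beta})^{3/4}\le\tfrac18 .$$

Positions $j$ and $j+1$ are visible because $s\le j\le q-2$, and $a+1$ is visible on PUSH. So $c$, $\ell$ and, on PUSH, $r$ are coordinatewise within $1/8$ of the one-hot vectors of $w_j$, $w_{j+1}$ and $w_{a+1}$.

**The decision.** Read a unit's tests from left to right, stopping at the first failure; in this way $r$ is consulted only on PUSH. A test that holds has term at most $1/8$, and a test that fails has term at least $7/8$. A passing unit is therefore at least $\tfrac12-\tfrac38>0.1=z_{\texttt{]}}$. Any other unit is exactly zero, since one of its terms exceeds $\tfrac12$ and the rest, if any, are nonnegative. By Appendix A.1, greedy decoding selects the required token. ∎

### A.3 Proof of Proposition 2

Let the prompt be legal and $\beta\ge4$, so that $\lambda=e^{-\beta}<1/50$. Equation 3 was used only for the two $1/8$ estimates, which we now prove again.

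**The walk.** In $A_1$ or $A_2$, define the *deficit* of a key as the amount by which its score falls short of the top score, divided by $\beta$. At a given query the deficits are distinct nonnegative integers, and a key of deficit $g$ has weight at most $\lambda^g$. Let $G$ be the deficit of $K$ in $A_2$ at $q$, and $G'$ that of $L$ in $A_1$ at $K$. Each has expectation at most

$$\sum_{g\ge1}g\lambda^g=\frac{\lambda}{(1-\lambda)^2}<\frac1{32}.$$

It therefore suffices to show that every coordinate of the random vector in Equation 4 is within $2(G+G')$ of its target. This is automatic if $G$ or $G'$ is at least $n/2$. When $w_K$ is an action, write $d_K$ for the depth of the snapshot just before it. There are three cases.

1. *$w_K$ is not an action.* Then $G=n+a-K\ge n-(q-a)$. We have $q-a\le d+3$, while BOS, the current snapshot and the action occupy $d+4$ positions up to $a$. Hence $n\ge2(q-a)$ and $G\ge n/2$.

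2. *$w_K$ is an action and $w_L\ne\texttt{[}$.* Then $G'=n+(K-d_K-2)-L\ge n-(d_K+2)$. The positions up to $K$ contain BOS, at least $d_K$ earlier PUSH tokens, the snapshot and the action. Hence $n\ge2d_K+4$ and $G'\ge n/2$.

3. *$w_K$ is an action and $w_L=\texttt{[}$.* Then $G=a-K$ and $K-L=d_K+2+G'$, while $a-s=d+2$. At most $G$ actions lie in $[K,a)$, and each changes the depth by at most one, so $|d_K-d|\le G$. Also $|U-u|\le G$ and $|V-v|\le G$, since both differences vanish when $G=0$. The five coordinate errors are thus at most $G$, $G$, $G$, $2G$ and $2G+G'$.

**The lookup.** Let $\xi$ be within $1/8$ of a visible position $i$. Each step away from $i$ lowers $-\beta(k-\xi)^2$ by at least $3\beta/4\ge3$. So every key to the right of $i$ has at most $e^{-3}$ times the weight of its left neighbor. Summing over these keys shows that their total weight is at most $e^{-3}$. The same holds on the left, and $2e^{-3}<1/8$.

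The rest of Appendix A.2 applies unchanged. ∎

## B RELATED WORK

**The construction.** The task, the network and the exactness theorem are due to Anonymous (2027), whose proof is the only earlier one we know. Lookup by the score $2\xi k-k^2$ appears in Strobl et al. (2025, Lemma B.1), who generalize a technique of Barceló et al. (2024). We leave the construction as it is and contribute a different analysis.

**Soft and hard attention.** The leakage bound $ne^{-\gamma}$ is standard (Edelman et al., 2022, Lemma B.7; Liu et al., 2023, Lemma 4). Yang et al. (2026) simulate general hard-attention networks by lowering the softmax temperature. They also prove length-independent bounds for single heads whose scores fall linearly or quadratically away from a peak, and the geometric estimates in Appendix A.3 are of that kind. Proposition 2 adds the comparison between the address error and the total deficit of the walk, which depends on the structure of legal traces.

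**Walks and approximate truth values.** Multiplying attention weights along paths through the layers is the basis of attention rollout (Abnar & Zuidema, 2020), and Erel et al. (2025) treat attention matrices as Markov chains. Those works use this view to interpret trained models. Here it gives an exact identity, because $A_2$ reads the output of $A_1$ only as a value. Computing a conjunction with one threshold unit is classical. Yang et al. (2025) collect Boolean constructions for Transformers, and Yang et al. (2026) use approximate truth values with a fixed tolerance, which they round with a feed-forward network. The decoder studied here already tolerates such errors without a rounding layer.
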